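\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent{\em Proof:~}}{\hfill$\blacksquare$\par\medskip}

\title{Dictators in Waiting \\ Possible Winners and Rankings with respect to the
Addition of New Candidates, for All Neutral and Efficient Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ voters have ranked $m$ candidates, and that more candidates may still
join and be ranked anywhere. We show that every neutral, Pareto-efficient voting rule has
a voter whose favourite can be made a cowinner, in every profile, by adding candidates. If
the rule outputs rankings, some voter's entire ranking can always be imposed. If the rule
is also anonymous, this holds for every voter, and we bound the number of new candidates
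needed. For cowinners, $(n-1)(m-1)$ suffice, and Borda may need all but one of them. For
rankings, $(nm)^{n+1}$ suffice, and for fixed $n$ some such rules and profiles need
$\Omega(m^{n+1-1/n}/\log^2 m)$. Finally, for fixed $m$ and almost all profiles with many
voters, $2m-3$ is the least number that makes a given candidate a possible cowinner under
all anonymous and neutral rules.
\end{abstract}

\section{Introduction}

A committee that hires a colleague or fixes a meeting often collects its members'
rankings before the list of options is closed. Applications arrive late, and new dates
become available. Keeping every option waiting has a cost, so the committee would like to
release those that cannot win, whatever arrives next. Chevaleyre, Lang, Maudet, Monnot
and Xia \cite{CLMMX} formalized this as the possible winner problem with respect to the
addition of new candidates, and studied it for several scoring rules.

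The committee also chooses its rule, and could choose it with this purpose in mind. This
leads to a question about all rules at once: {\em which outcomes can a well-designed rule
exclude in advance, and against how many new candidates?}

Two streams of work bear on this question. Computational social choice has studied the
arrival of candidates for particular rules \cite{CLMMX,XLM,BRR,EFS}. The classical
impossibility theorems \cite{Arrow,Wilson,DJL} cover all rules, and say that a reasonable
rule is sensitive to other candidates in {\em some} profile. They do not say what can
happen to the profile that the committee has collected. Our results apply to every
profile. A neutral and efficient rule cannot exclude more than a dictatorship does. If it
is also anonymous, it cannot exclude anybody's favourite or anybody's ranking. It can
only make these outcomes cost many new candidates, and we find the largest achievable
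worst-case cost up to small gaps.

Sections \ref{background} and \ref{possible} give the definitions. Section
\ref{cowinners} treats cowinners. There, no anonymous, neutral and efficient rule
improves on the worst-case cost of Borda by more than one candidate. Section
\ref{rankings} treats rankings, where the best such rules are far more resistant than
Borda: for fixed $n$ the cost is polynomial in $m$, with exponent between $n+1-1/n$ and
$n+1$. The upper bound thins out a Ramsey-theoretic construction of Buci\'c, Sudakov and
Tran \cite{BST}; the lower bound is the main technical result of the paper. Section
\ref{close} gives an exact threshold for large random electorates, without assuming
efficiency. Section \ref{related} compares these results with earlier work, and Section
\ref{conclu} lists what remains open.

\section{Background and notation}\label{background}

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of {\em voters}. Candidates come from an
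infinite pool. A {\em vote}, or {\em ranking}, over a finite nonempty set $X$ of
candidates is a linear order, written from best to worst. An {\em $X$-profile} $P$
assigns a vote over $X$ to each voter. A profile over a superset of $X$ {\em extends} $P$
if deleting the other candidates from its votes gives $P$. A candidate {\em dominates}
another if all voters rank the first above the second.

A {\em voting rule} $r$ maps every profile, over every such set, to a nonempty set of its
candidates, the {\em cowinners}. A {\em ranking rule} $R$ maps every profile to a
nonempty set of weak orders on its candidates. This covers Arrow's social welfare
functions as well as rules, such as Kemeny's, that may return several rankings. Nothing
is assumed about how the outcomes for different numbers of candidates are related. A rule
of either kind is
\begin{itemize}
\item {\em neutral} if renaming the candidates renames the outcome accordingly;
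\item {\em anonymous} if permuting the votes does not change the outcome;
\item {\em efficient} if, whenever $x$ dominates $y$, candidate $y$ is not a cowinner
(for a ranking rule, $x$ is strictly above $y$ in every order returned).
\end{itemize}
{\em Plurality} elects the candidates most often ranked first. {\em Borda} gives a
candidate one point for each candidate below it in each vote, and elects or ranks by total
score. Both have all three properties. Logarithms are in base 2.

\section{Possible outcomes when new candidates are added}\label{possible}

From now on $P$ is a profile over a set $X$ of $m\ge2$ initial candidates. The first half
of the next definition is that of \cite{CLMMX}, except that we allow $k=0$.

\begin{defin}
A candidate $x^*\in X$ is a {\em $k$-possible cowinner} for $P$ and $r$ if $x^*\in r(P')$
for some extension $P'$ of $P$ with $k$ new candidates. A ranking $V$ of $X$ is a
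{\em $k$-possible ranking} for $P$ and $R$ if, for some such $P'$, the restriction to $X$
of some member of $R(P')$ is $V$. {\em Possible} means $k$-possible for some $k$.
\end{defin}

We cannot evaluate an unknown rule. We therefore look for one large profile in which
every outcome would serve our purpose.

\begin{defin}
A {\em copy} of $P$ in a profile $Q$ is an injection $f$ from $X$ to the candidates of
$Q$ that preserves each voter's ranking. The candidate $f(x^*)$ is then said to
{\em play} $(P,x^*)$. A weak order {\em realizes} $(P,V)$ if it orders some copy of $P$
strictly according to $V$. An {\em anonymous copy} of $P$ is a copy of a profile obtained
by permuting the votes of $P$. Playing and realizing {\em anonymously} are defined with
anonymous copies.
\end{defin}

\begin{lemma}\label{transfer}
\begin{enumerate}
\item[(a)] Let $Q$ have $m+k$ candidates, and let $r$ and $R$ be neutral. If a member of
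$r(Q)$ plays $(P,x^*)$, then $x^*$ is a $k$-possible cowinner. If a member of $R(Q)$
realizes $(P,V)$, then $V$ is a $k$-possible ranking. If the rule is also anonymous,
anonymous copies suffice.
\item[(b)] Given $(P,x^*)$, there is an anonymous and neutral voting rule for which $x^*$
is $k$-possible only if, in some profile with $m+k$ candidates, every candidate plays
$(P,x^*)$ anonymously.
\item[(c)] Given $(P,V)$, there is an anonymous, neutral and efficient ranking rule for
which $V$ is $k$-possible only if, in some profile with $m+k$ candidates, every ranking
that respects domination realizes $(P,V)$ anonymously.
\end{enumerate}
\end{lemma}

\begin{pf}
For (a), rename the candidates of $Q$, and permute its votes if necessary, so that it
extends $P$. For (b), elect the candidates who do not play $(P,x^*)$ anonymously; if
there are none, elect everybody. For (c), return the rankings that respect domination and
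do not realize $(P,V)$ anonymously; if there are none, return all rankings that respect
domination.
\end{pf}

\section{Cowinners}\label{cowinners}

\subsection{A cycle of blocks}

We begin with a small case.

\begin{example}
Let $P=\langle x^*ab,\ ax^*b,\ abx^*\rangle$, where a majority ranks $a$ first. Consider
\[
Q=\langle\, a_3a_2b_2b_3a_1b_1,\quad a_1a_3b_3b_1a_2b_2,\quad a_2a_1b_1b_2a_3b_3\,\rangle .
\]
With indices modulo 3, each of $a_{j-1}$ and $b_{j-1}$ plays $(P,x^*)$ anonymously, with
$a_j,b_j$ standing for $a,b$. Somebody wins in $Q$. Hence $x^*$ is a $3$-possible
cowinner for every anonymous and neutral rule.
\end{example}

The construction only needs a first place and a last place for each voter.

\begin{lemma}\label{blocks}
For $j=1,\dots,g$, let $P_j$ be a profile with $m_j\ge2$ candidates, one of which is
$x_j$. Suppose that for each voter there are indices $a$ and $b$ such that she ranks
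$x_a$ first in $P_a$ and $x_b$ last in $P_b$. Then for every $M\ge\sum_j(m_j-1)$ there is
a profile with $M$ candidates, each of whom plays some $(P_j,x_j)$.
\end{lemma}

\begin{pf}
Make the candidate sets disjoint by renaming. Let $B_j$ be the set of candidates of $P_j$
other than $x_j$, and read indices modulo $g$. We give each voter a ranking of
$\bigcup_jB_j$ such that, for every $j$,
\begin{itemize}
\item[$(*)$] for each $y\in B_{j-1}$, she ranks $B_j\cup\{y\}$ as in $P_j$, with $y$ in
the place of $x_j$.
\end{itemize}
Fix a voter and her indices $a,b$, which are distinct. Take her ranking of $B_a$.
Substitute it, as a contiguous block, for $x_{a+1}$ in her vote in $P_{a+1}$. Substitute
the result for $x_{a+2}$ in her vote in $P_{a+2}$, and so on, stopping as soon as
$B_{b-1}$ is included (at once, if $b=a+1$). This gives a ranking $W$ of
$B_a\cup\dots\cup B_{b-1}$. Starting from $B_b$ gives in the same way a ranking $U$ of
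$B_b\cup\dots\cup B_{a-1}$. Her vote is $U$ followed by $W$.

For $j\notin\{a,b\}$, condition $(*)$ holds by the substitutions. For $j=a$ it holds
because $B_{a-1}$ is entirely above $B_a$ and $x_a$ is first. For $j=b$ it holds because
$B_{b-1}$ is entirely below $B_b$ and $x_b$ is last. Thus every member of $B_{j-1}$ plays
$(P_j,x_j)$. To reach $M$ candidates, add clones immediately below one fixed candidate in
all votes; they play whatever that candidate plays.
\end{pf}

We write $P_0$ for a unanimous profile with two candidates, and $x_0$ for its last
candidate. A candidate who plays $(P_0,x_0)$ is dominated.

\subsection{Neutral rules}

\begin{prop}\label{neutralwin}
Let $r$ be a neutral voting rule.
\begin{enumerate}
\item There is a voter whose first candidate is a possible cowinner in every profile, or
a voter whose last candidate is a possible cowinner in every profile.
\item If $r$ is efficient, the first alternative holds. Moreover, for every $m$ and every
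$k\ge(n-1)(m-1)$, some voter (who may depend on $m$ and $k$) has her first candidate
$k$-possible in all profiles with $m$ candidates.
\end{enumerate}
\end{prop}

\begin{pf}
If (1) fails, each voter has a profile where her first candidate is not possible, and one
where her last candidate is not possible. Apply Lemma \ref{blocks} to these $2n$ pairs. A
cowinner of the resulting profile plays one of them, contradicting Lemma
\ref{transfer}(a).

If $r$ is efficient, $P_0$ excludes the second alternative. Suppose that each voter $j$
has an $m$-candidate profile $P_j$ in which her first candidate $x_j$ is not
$k$-possible. Apply Lemma \ref{blocks} to $P_0,P_1,\dots,P_n$ with
$M=m+k\ge n(m-1)+1$. A cowinner cannot play $(P_0,x_0)$, and we reach the same
contradiction.
\end{pf}

In words, whatever a neutral and efficient rule allows us to release, a single
dictatorship allows us to release as well.

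\subsection{Anonymous rules, and the optimality of Borda}

\begin{prop}\label{anonwin}
Let $r$ be anonymous and neutral. Suppose that at least $t\ge1$ voters rank $x^*$ first
in $P$, and let $g=\lceil n/t\rceil$.
\begin{enumerate}
\item If $r$ is efficient, $x^*$ is a $k$-possible cowinner for all $k\ge(g-1)(m-1)$.
\item If at least $t$ voters rank $x^*$ last, then, whether or not $r$ is efficient,
$x^*$ is a $k$-possible cowinner for all $k\ge(g-1)(m-1)-1$.
\end{enumerate}
When $n=gt$ and $g\ge2$, there is a profile as in (2) for which $x^*$ is a $k$-possible
Borda cowinner only if $k\ge(g-1)(m-1)-1$.
\end{prop}

\begin{pf}
Partition $N$ into groups $N_1,\dots,N_g$ of at most $t$ voters. Obtain $P_j$ by
permuting the votes of $P$ so that all of $N_j$ ranks $x^*$ first. For (1), apply Lemma
\ref{blocks} to $P_0,P_1,\dots,P_g$ with $M=m+k\ge g(m-1)+1$, and then Lemma
\ref{transfer}(a). In case (2) we have $g\ge2$, and we can also arrange that all of
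$N_{j+1}$ ranks $x^*$ last in $P_j$, with indices modulo $g$. Then $P_0$ is not needed,
and $M\ge g(m-1)$ suffices.

For Borda, let $t$ voters rank $x^*$ first and another candidate $z$ second. Let the
others rank $z$ first and $x^*$ last. After $k$ additions, the score of $x^*$ minus that
of $z$ is at most $t(k+1)-(n-t)(m-1)$. This is negative unless $k+1\ge(g-1)(m-1)$.
\end{pf}

\begin{coro}\label{tops}
A candidate is a possible cowinner for all anonymous, neutral and efficient voting rules
if and only if some voter ranks it first. It is a possible cowinner for all anonymous and
neutral voting rules if and only if some voter ranks it first and some voter ranks it
last.
\end{coro}

\begin{pf}
Sufficiency is Proposition \ref{anonwin}. For necessity, consider plurality and the rule
that elects the candidates most often ranked last.
\end{pf}

Thus, when the number of arrivals is unlimited, plurality releases in every profile all
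the candidates that any anonymous, neutral and efficient rule can release.

\section{Rankings}\label{rankings}

\subsection{Imposing a voter's ranking}

The colouring argument in the next proof is that of Buci\'c, Sudakov and Tran
\cite[Lemma 3.8]{BST}, who build on Fishburn and Graham \cite{FG}. They work in a full
grid. We keep only the points needed for the given profiles, which roughly halves the
exponent.

\begin{lemma}\label{grid}
Let $N_1,\dots,N_g$, with $g\ge2$, be a partition of $N$. For each $j$, let $P_j$ be an
$m$-candidate profile in which all voters of $N_j$ cast the same vote $V_j$. There is a
profile with at most $(gm)^{g+1}$ candidates on which every weak order that strictly
respects domination realizes some $(P_j,V_j)$.
\end{lemma}

\begin{pf}
We describe votes by utilities, breaking ties arbitrarily. Let $K=g(m-2)+1$, and call the
elements of $\{0,\dots,K-1\}^g$ {\em cells}. Read group indices modulo $g$, and let
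$q_j(a)\in\{0,\dots,g-1\}$ be the residue of $j-a-1$. Then
\[
q_j(j)=g-1,\qquad q_{j+1}(j)=0,\qquad q_{j+1}(a)=q_j(a)+1\quad(a\ne j).
\]
For each $j$ and each voter $i\notin N_j$, choose
$\varepsilon_{ij1},\dots,\varepsilon_{ijm}\in(0,1)$ representing her vote in $P_j$, where
$\varepsilon_{ijp}$ is her utility for the $p$-th candidate of $V_j$. For each cell $c$
and each $j$, create the following candidates.
\begin{itemize}
\item A candidate $A(c,j)$, with utility $gc_a+q_j(a)$ for the voters of $N_a$.
\item Candidates $z(c,j,p)$ for $1\le p\le m$. A voter $i\in N_a$ with $a\ne j$ gives
$z(c,j,p)$ the utility $gc_a+q_j(a)+\varepsilon_{ijp}$. The voters of $N_j$ give it
$gc_j+g-\frac12$ if $p<m$, and $gc_j-\frac12$ if $p=m$.
\end{itemize}
There are $g(m+1)K^g\le(gm)^{g+1}$ candidates, since $K\le g(m-1)$.

Let $\succeq$ be a weak order that strictly respects domination. In each cell $c$, some
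$j$ satisfies $A(c,j)\succeq A(c,j+1)$; colour $c$ with one such $j$. Some colour $j$ is
used at least $K^g/g$ times. There are $K^{g-1}$ lines parallel to the $j$-th axis, so
one of them has at least $K/g>m-2$ cells of colour $j$. Let $c^1,\dots,c^{m-1}$ be such
cells, in decreasing order of their $j$-th coordinate. Put $z_p=z(c^p,j,p)$ for $p<m$,
and $z_m=z(c^{m-1},j,m)$.

The voters of $N_j$ rank these candidates as $z_1\cdots z_m$, and every other voter $i$
ranks them by $\varepsilon_{ijp}$. So they form a copy of $P_j$. For $p<m$, the
identities above show that $z_p$ dominates $A(c^p,j)$ and that $A(c^p,j+1)$ dominates
$z_{p+1}$. Therefore
\[
z_p\succ A(c^p,j)\succeq A(c^p,j+1)\succ z_{p+1},
\]
and $\succeq$ realizes $(P_j,V_j)$.
\end{pf}

The conclusion of the lemma survives the addition of further candidates.

\begin{prop}\label{rankupper}
Let $R$ be a neutral and efficient ranking rule.
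\begin{enumerate}
\item There is a voter whose vote is a possible ranking in every profile.
\item If $R$ is anonymous, a ranking cast by at least $t\ge1$ voters of $P$ is
$k$-possible for all $k\ge(gm)^{g+1}$, where $g=\lceil n/t\rceil$.
\end{enumerate}
\end{prop}

\begin{pf}
If (1) fails, each voter $j$ has a profile $P_j$ in which her vote $V_j$ is not possible.
Every extension of $P_j$ has the same property, so we may assume that all the $P_j$ have
the same number of candidates. Lemma \ref{grid} with $N_j=\{j\}$ now contradicts Lemma
\ref{transfer}(a).

In (2), the case $g=1$ follows from efficiency. Otherwise, partition $N$ into $g$ groups
of at most $t$ voters. Obtain $P_j$ by permuting the votes of $P$ so that all of $N_j$
casts the given ranking, and apply the same two lemmas.
\end{pf}

No other ranking is possible for all anonymous, neutral and efficient rules, as the rule
that returns the set of votes cast shows.

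For Borda, $(n-1)(m-1)^2$ new candidates suffice to impose a voter's ranking: put
$(n-1)(m-1)$ of them in each gap of her vote, and put them last in all other votes. We
now show that other rules do much better.

\subsection{An exponential lower bound}

Voter $i$ {\em splits} a set of candidates by cutting her ranking of it into consecutive
pieces and listing the pieces in her order. A {\em split ranking} is obtained by
splitting the set of all candidates, then its pieces, and so on down to singletons. Every
piece is an interval of the final ranking. A pair is {\em decided} by the voter whose
split first separates it. The final ranking agrees with that voter on the pair, so it
respects domination.

A set is {\em $i$-opposed} if all voters other than $i$ rank it in the reverse of $i$'s
order. If a split ranking agrees with $i$ on an $i$-opposed set, then $i$ decides every
pair in that set.

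\begin{prop}\label{ranksimple}
Let one voter of $P$ cast $V$ and all others cast its reverse. There is an anonymous,
neutral and efficient ranking rule for which $V$ is $k$-possible only if $m+k>(m-1)^n$.
\end{prop}

\begin{pf}
Consider a profile with at most $(m-1)^n$ candidates. For $i=1,\dots,n$ in turn, let
voter $i$ split each current piece into at most $m-1$ pieces of size at most
$(m-1)^{n-i}$. A set whose pairs are all decided by $i$ lies in one piece before her
turn, and meets each of its subpieces at most once. So it has at most $m-1$ members.
Hence this ranking does not realize $(P,V)$ anonymously, and Lemma \ref{transfer}(c)
applies.
\end{pf}

\subsection{A nearly matching lower bound}

For fixed $n$, a factor of order $m$ separates Propositions \ref{rankupper} and
\ref{ranksimple}. We now recover all of it except $m^{1/n}\log^2m$. We build $P$ from
many short patterns, chosen so that a small set of candidates can contain few of them.
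This will allow a few well-placed cuts to spoil all copies of $P$ at once.

In this subsection $n$ is fixed, $m$ is sufficiently large, and
$L=\lceil6m^{1/n}\rceil$.

\begin{lemma}\label{patterns}
There are profiles $\Pi_1,\dots,\Pi_m$, with $L$ candidates each, such that every profile
with $s\le m$ candidates contains an anonymous copy of $\Pi_j$ for at most
$2ns\log m/L$ indices $j$.
\end{lemma}

\begin{pf}
Draw all votes of all the $\Pi_j$ independently and uniformly. Up to renaming, each
$\Pi_j$ is uniform among $(L!)^{n-1}$ profiles. So a fixed profile with $s\le m$
candidates contains an anonymous copy of $\Pi_j$ with probability at most
\[
\frac{n!\binom{s}{L}}{(L!)^{n-1}}\le n!\left(\frac{me^n}{L^n}\right)^{L}
\le n!\,2^{-nL}\le2^{-L},
\]
where we used $L\ge n$. Let $d$ be the least integer above $2ns\log m/L$. Since
$L\ge2\log m$, the probability that this happens for $d$ indices is at most
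$(m2^{-L})^d\le2^{-Ld/2}<m^{-ns}$. Up to renaming there are
$(s!)^{n-1}\le m^{(n-1)s}$ profiles with $s$ candidates. The probability of failure is
thus at most $\sum_{s=1}^m m^{-s}<1$.
\end{pf}

\begin{prop}\label{ranklower}
For every $n\ge2$ there is $c_n>0$ such that the following holds for all large $m$. There
are an $m$-candidate profile $P$, a vote $V$ of $P$, and an anonymous, neutral and
efficient ranking rule for which $V$ is $k$-possible only if
\[
k\ \ge\ c_n\,\frac{m^{\,n+1-1/n}}{\log^2m}.
\]
\end{prop}

\begin{pf}
Put
\[
T=\left\lfloor\frac{m}{4(L+2)}\right\rfloor,\qquad h=m-2T(L+2),\qquad
\ell=\lceil120\,n\log^2m\rceil .
\]
For large $m$ we have $h\ge m/2$, $LT\ge m/5$ and $\lceil\log(Tm)\rceil\le2\log m$.

\medskip\noindent{\em The initial profile.}
For $1\le j\le2T$, the {\em gadget} $G_j$ consists of two candidates $u_j,v_j$ and a set
$C_j$ of $L$ candidates, which each voter ranks as in $\Pi_j$. A set $H$ holds the
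remaining $h$ candidates. Voter $n$ casts
\[
V=u_1C_1v_1\ \ u_2C_2v_2\ \cdots\ u_{2T}C_{2T}v_{2T}\ \ H .
\]
Every other voter casts
\[
v_1\cdots v_{2T}\ \ C_1\cdots C_{2T}\ \ u_1\cdots u_{2T}\ \ H,
\]
with $H$ in the reverse of its order in $V$.

Let $Q$ be any profile with at most
\[
M=\lfloor(h-1)/\ell\rfloor\,(h-1)^{n-2}\,Tm
\]
candidates. Since $M=\Omega(m^{n+1-1/n}/\log^2m)$, by Lemma \ref{transfer}(c) it is
enough to find a split ranking for $Q$ that does not realize $(P,V)$ anonymously.

\medskip\noindent{\em The split ranking.} There are four phases.
\begin{enumerate}
\item Voter 1 splits the candidates into at most $\lfloor(h-1)/\ell\rfloor$ pieces. Then
voters $2,\dots,n-1$ in turn split each piece into at most $h-1$ pieces. Splitting as
evenly as possible, we obtain {\em tiers} of at most $Tm$ candidates.
\item Voter $n$ splits each tier $S$ into {\em blocks} $S_1,\dots,S_T$, from best to
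worst, of at most $m$ candidates each. Some may be empty.
\item Voter 1 splits each block into at most $\ell$ pieces, as described below.
\item Voter $n$ splits each piece into singletons.
\end{enumerate}

To define Phase 3, fix a tier $S$. Halve voter 1's ranking of $S$ recursively down to
singletons. Call the resulting intervals with at least two members, including $S$ itself,
{\em nodes}. Each candidate lies in at most $2\log m$ nodes. The {\em midpoint} of a node
is the boundary between its two halves in voter 1's ranking.

For each node $I$, draw $\rho(I)$ independently and uniformly from $\{0,\dots,T-1\}$. Say
that $I$ {\em marks} the block $S_b$ if $I\cap S_b$ contains an anonymous copy of
$\Pi_{\rho(I)+b}$. By Lemma \ref{patterns}, the expected number $\mu$ of nodes that mark
$S_b$ satisfies
\[
\mu\le\sum_I\frac{2n\,|I\cap S_b|\log m}{LT}\le\frac{4nm\log^2m}{LT}\le20\,n\log^2m .
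\]
Different nodes mark $S_b$ independently. So the probability of at least $\ell$ marks is
at most $\mu^\ell/\ell!\le(e\mu/\ell)^\ell\le2^{-\ell}<1/T$. We can therefore fix $\rho$
so that every block of $S$ has fewer than $\ell$ marks. In Phase 3, voter 1 cuts each
block at the midpoints of the nodes that mark it.

\medskip\noindent{\em No copy is ordered according to $V$.}
Suppose that the split ranking orders an anonymous copy of $P$ according to $V$. Identify
the candidates of $P$ with their images, and let $i$ be the voter who casts $V$ in this
copy.

The set $H$ is $i$-opposed, so $i$ decides all its pairs. If $1<i<n$, this gives
$|H|\le h-1$. If $i=1$, the members of $H$ in any one piece of the very first split must
lie in one block and in distinct pieces of Phase 3. This gives
$|H|\le\lfloor(h-1)/\ell\rfloor\,\ell<h$. Hence $i=n$.

The pair $\{u_1,v_{2T}\}$ is $n$-opposed, so it is not separated in Phase 1. Tiers are
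intervals of the split ranking, so all the gadgets lie in one tier $S$. Let $I$ be the
smallest node of $S$ that contains $C_1\cup\dots\cup C_{2T}$. This union meets both
halves of $I$. As $i\ne1$, voter 1 ranks every $v_j$ above the union and every $u_j$
below it. So every $v_j$ is above the midpoint of $I$, and every $u_j$ is below it.

Let $b(j)$ be the index of the block containing $u_j$, and put $\varphi(j)=j-b(j)$. The
function $b$ is nondecreasing. Thus $\varphi(j+1)\le\varphi(j)+1$, with equality only if
$b(j+1)=b(j)$. Also $\varphi(1)\le0$ and $\varphi(2T)\ge T$. Hence some $j<2T$ has
$\varphi(j)=\rho(I)$ and $\varphi(j+1)=\rho(I)+1$.

For this $j$, both $u_j$ and $u_{j+1}$ lie in $S_{b(j)}$, and therefore so does all of
$G_j$. In particular $C_j\subseteq I\cap S_{b(j)}$. Since $j=\rho(I)+b(j)$, the node $I$
marks this block. Phase 3 then places $v_j$ above $u_j$, contrary to $V$.
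\end{pf}

\section{Close elections}\label{close}

We return to cowinners. In a large random electorate all rankings are about equally
frequent. Far fewer new candidates are then needed than in the worst case.

\begin{prop}\label{random}
Fix $m\ge2$, and draw the $n$ votes of $P$ independently and uniformly. With probability
tending to 1 as $n\to\infty$, the following holds for all $x^*\in X$ and all $k\ge0$:
$x^*$ is a $k$-possible cowinner for every anonymous and neutral voting rule if and only
if $k\ge2m-3$.
\end{prop}

\begin{pf}
Let $M=3(m-1)$. For sufficiency we build a profile with $M$ candidates who all play
$(P,x^*)$ anonymously. Clones give all larger sizes, and Lemma \ref{transfer}(a) applies.

Let $B_1,B_2,B_3$ be disjoint replicas of $X\setminus\{x^*\}$, with indices modulo 3. For
a ranking $\sigma=\alpha x^*\beta$ of $X$, let $\alpha_j,\beta_j$ be the replicas of the
strings $\alpha,\beta$, and abbreviate $\alpha_j\beta_j$ by $B_j$. Consider the formal
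sum of rankings
\begin{align*}
\nu_\sigma={}&[\alpha_2B_1\beta_2B_3]+[B_1\alpha_3B_2\beta_3]+[B_2\alpha_1B_3\beta_1]\\
&-[B_1B_2B_3]-[B_2B_1B_3].
\end{align*}
When it is restricted to $B_{j-1}\cup B_j$, four terms cancel and
$[\alpha_jB_{j-1}\beta_j]$ remains. So for each $y\in B_{j-1}$, its restriction to
$B_j\cup\{y\}$ is the single vote $\sigma$, with $y$ in the place of $x^*$.

Let $\sigma$ occur $n_\sigma$ times in $P$. Put $c=\lfloor n/M!\rfloor$ and
$e_\sigma=n_\sigma-cM!/m!$. Let $Q$ consist of $c$ copies of each of the $M!$ rankings,
plus $\sum_\sigma e_\sigma\nu_\sigma$. Its coefficients are integers that sum to $n$. By
Chebyshev's inequality, with probability tending to 1 all $|e_\sigma|$ are at most
$n^{2/3}$. For large $n$ this gives $5\sum_\sigma|e_\sigma|\le c$, so the coefficients
are nonnegative and $Q$ is a profile. On each $B_j\cup\{y\}$ as above, $\sigma$ occurs
$cM!/m!+e_\sigma=n_\sigma$ times, as required.

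For necessity, define the {\em margin} of $(a,b)$ as the number of voters who prefer $a$
to $b$ minus the number who prefer $b$ to $a$. With probability tending to 1, the
absolute margins of the $\binom m2$ pairs in $P$ are nonzero and distinct. Indeed, each
of the finitely many ways to fail requires a sum of $n$ independent copies of a bounded,
nonconstant random variable to vanish.

Assume this property, and let $Q$ be any profile in which every candidate $v$ plays
$(P,x^*)$ anonymously. For each $v$ choose such a copy. Let $D_v$ be its $m-1$ other
candidates, and draw an arc from $v$ to each of them. Anonymous copies preserve margins,
and the absolute margin of a pair identifies the pair of $P$ that it represents. This has
two consequences.
\begin{itemize}
\item No arc joins two members of one $D_v$. Arcs represent pairs that contain $x^*$,
whereas pairs inside $D_v$ do not.
\item There are no opposite arcs. They would represent the same pair of $P$ in both
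orientations, and its margin would be zero.
\end{itemize}
All out-degrees are $m-1$, so some $w$ has a set $E$ of at least $m-1$ in-neighbours.
Take $v\in E$. By the second fact, $E$ and $D_w$ are disjoint. By the first, $D_v$ is
disjoint from both, since $w\in D_v$. Thus $Q$ has at least $3(m-1)$ candidates, and
Lemma \ref{transfer}(b) completes the proof.
\end{pf}

The following table collects the numbers of new candidates for anonymous and neutral
rules. The first and last rows also assume efficiency.

\begin{center}
{\small
\begin{tabular}{l|l|l}
outcome & always sufficient & sometimes necessary\\ \hline
a candidate with a first place & $(n-1)(m-1)$ & $(n-1)(m-1)-1$\\
with a first and a last place & $(n-1)(m-1)-1$ & $(n-1)(m-1)-1$\\
any candidate (Prop.~\ref{random}) & $2m-3$ & $2m-3$\\
a voter's ranking & $(nm)^{n+1}$ & $c_nm^{n+1-1/n}/\log^2m$
\end{tabular}}
\end{center}

\section{Related work}\label{related}

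\subsection{Possible winners, control and cloning}

Chevaleyre {\em et al.} \cite{CLMMX} show that, with unboundedly many new candidates, the
possible winners are the first-ranked candidates for plurality and the undominated
candidates for Borda. By Corollary \ref{tops}, these are the two extremes among all
anonymous, neutral and efficient rules. The Borda calculation in Proposition
\ref{anonwin} is an instance of their formula for Borda; what we add is the matching
bound for every rule. The complexity of the problem for further rules is studied in
\cite{XLM,BRR}.

In control by adding candidates \cite{BTT}, the voters' opinions of the newcomers are
given in advance. In cloning \cite{EFS}, a newcomer must stay next to an initial
candidate. Our constructions use the freedom to rank newcomers anywhere, so they also
apply to rules that are independent of clones. Saari \cite{Saari} describes how the
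rankings of scoring rules on different sets of candidates can disagree. There the whole
profile is chosen, while here the initial profile is given.

\subsection{Impossibility theorems}

Suppose that a neutral and efficient ranking rule returns a single order, and that adding
candidates never changes the order of the initial ones. Then the voter of Proposition
\ref{rankupper}(1) is a dictator. This is Arrow's theorem \cite{Arrow} for neutral rules
with a variable set of candidates, and the proposition says what is left of it once
independence is dropped. Proposition \ref{neutralwin} is related in a similar way to the
theorem of Dutta, Jackson and Le Breton \cite{DJL} on candidate stability. Its two
alternatives resemble Wilson's dictator and inverse dictator \cite{Wilson}. Those
theorems need only a few candidates and do not assume neutrality.

For two initial candidates, Proposition \ref{neutralwin}(2) is close to the theorem of
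Blau and Deb \cite{BD} on the existence of a vetoer. Profiles that rotate blocks of
candidates are classical in the study of veto power \cite{Moulin}. The nested
substitution of Lemma \ref{blocks} is what lets them carry arbitrary initial profiles.

\subsection{Ramsey theory}

Fishburn and Graham \cite{FG} prove that every ordering of a large enough grid is
lexicographic on a subgrid, up to permuting and reversing the axes. Reading axes as
voters, one can derive Proposition \ref{rankupper}(1) from their theorem. The dominant
coordinate lemma of \cite{BST} gives, in the same way, the bound $(nm)^{2n}$. Lemma
\ref{grid} lowers this to $(nm)^{n+1}$. Proposition \ref{ranklower} shows that no
configuration of points, whether a grid or not, can lower the exponent of $m$ by more
than $1/n$.

The splitting in Proposition \ref{ranksimple} extends the usual extremal example for the
Erd\H{o}s--Szekeres theorem \cite{ES}. The first estimate in Lemma \ref{patterns} is the
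standard counting bound for superpatterns \cite{Arratia}.

\section{Conclusion}\label{conclu}

No anonymous, neutral and efficient rule can exclude a voter's favourite, or a voter's
ranking, when the number of new candidates is unlimited. Against a limited number, Borda
gives the best worst-case protection for cowinners, up to one candidate. For rankings,
the best worst-case protection is exponential in the number of voters once $m\ge3$. Our
upper bounds use neutrality only to rename candidates. For a rule that is not neutral,
for instance because it breaks ties by name, they still hold for some naming of the
initial candidates.

Two gaps remain: one candidate in Proposition \ref{anonwin}(1), and a factor
$m^{1/n}\log^2m$ for rankings. The rules behind our lower bounds for rankings are
tailored to the initial profile and are not proposed for use. It would be interesting to
know whether a natural rule comes close to them. One may also ask what changes when the
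new candidates must respect a spatial model, so that they can no longer be ranked freely.

\end{document}
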